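\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[itemize]{noitemsep,label=$-$}
\setlist[enumerate]{noitemsep,label=\itshape(\arabic*)}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\herdisc}{\mathrm{herdisc}}
\newcommand{\avg}{\mathrm{avgdisc}}
\newcommand{\gift}{\mathrm{gift}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Hereditary Guarantees for One-Sided Discrepancy\\ and Group Fair Division}
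\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the rounding of linear inequalities, where only deviations in one direction count as errors. For every rational matrix with $n$ rows, we round any point of the unit cube in randomized polynomial time, with one-sided error at most $O(\log 2n)$ times the one-sided hereditary discrepancy of the matrix. This extends Bansal's hereditary guarantee from two-sided constraints to arbitrary inequalities. Unlike in the two-sided case, the benchmark itself is NP-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the number of rows plus the number of columns.

For proportional division among $k$ groups with additive values in $[-1,1]$, we show that one fractional gift, found by convex programming and followed by two-sided rounding, always achieves shortfall $O(k^4\log^5N)\cdot(H+1)$. Here $N$ counts the agents and the goods, and $H$ is the optimal shortfall on the worst subset of the goods.
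\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Fair division}
Suppose that $m$ indivisible goods are to be divided among $k\ge2$ nonempty groups with $n$ agents in total. The members of a group enjoy the same bundle but may disagree about its worth, and each of them expects a $1/k$ fraction of the total value. Agent $a$ belongs to group $i(a)$ and has an additive valuation $A_a\in[-1,1]^m$; negative values are allowed. The valuations in group $i$ are the rows of a matrix $A^i$. We write $\cA=(A^1,\ldots,A^k)$ for the instance and put $N=n+m$.

\begin{definition}
A \emph{fractional allocation} of a set $S\subseteq[m]$ is a tuple $x=(x_1,\ldots,x_k)$ of nonnegative vectors with $\sum_ix_i=\one_S$. It is an \emph{allocation} if it is integral. The \emph{surplus} of agent $a$ is
$$s_a(x)=\langle A_a,\;x_{i(a)}-\one_S/k\rangle,$$
and her \emph{shortfall} is $s_a(x)^-=\max(-s_a(x),0)$. Let $\disc^k_>(\cA)$ be the minimum of $\max_as_a(v)^-$ over allocations $v$ of all the goods.
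\end{definition}

Improving on \citet{MM26}, a recent paper determined the worst case of this quantity up to a polylogarithmic factor.

\begin{theorem}[\citealp{SSCK26}]\label{thm:ssck}
For any group sizes, the maximum of $\disc^k_>(\cA)$ over instances with values in $[0,1]$ is $\tilde\Theta(\sqrt{n/k})$.
\end{theorem}

The upper bound uses the fact that nobody objects to a surplus. Some goods are first \emph{gifted} to the groups that are hard to satisfy, and the rest are divided by a two-sided discrepancy theorem. Its authors credit Manurangsi with the challenge of finding methods that profit from one-sided constraints.

Their gifting rule is tuned to nonnegative values and to the worst case for given group sizes. We take up the challenge for arbitrary instances: how much can be gained from one-sidedness on a given instance, and can an algorithm collect this gain? The optimum $\disc^k_>(\cA)$ is too strong a benchmark. Already for two groups with identical lists of valuations, it is NP-hard to tell the value $0$ from $\Omega(\sqrt n)$ \citep{CNN11}. As is usual in discrepancy theory, we compare with the hereditary version
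$$\herdisc^k_>(\cA)=\max_{S\subseteq[m]}\disc^k_>(\cA|_S),$$
where $\cA|_S$ is the instance restricted to the goods in $S$. Throughout, inputs of algorithms are rational.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, given an instance $\cA$, finds with high probability an allocation in which every shortfall is at most
\begin{enumerate}
\item $O(\log n)\cdot\herdisc^2_>(\cA)$ if $k=2$;
\item $O(k^4\log^5N)\cdot(\herdisc^k_>(\cA)+1)$ for any $k$.
\end{enumerate}
\end{theorem}

Thus, for a fixed number of groups, a single algorithm nearly matches every existence theorem on every class of instances that is closed under deleting goods. Because of the factor $k^4$, this does not subsume Theorem~\ref{thm:ssck} when $k$ grows. We do not know whether the factor can be made polylogarithmic.

Two-sided hereditary discrepancy can be approximated within a polylogarithmic factor \citep{MNT20}. The one-sided version cannot, although the algorithm above competes with it.

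\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$. The following problems are NP-hard, even for two groups with values in $[0,1]$ of which the second is a single agent:
\begin{enumerate}
\item to approximate $\herdisc^2_>(\cA)$ within a factor $N^{1-\varepsilon}$;
\item for $\varepsilon<1/3$, to distinguish $\herdisc^2_>(\cA)\le1$ from $\herdisc^2_>(\cA)\ge N^{1/3-\varepsilon}$.
\end{enumerate}
\end{theorem}
The exponent in the first part is optimal, since the maximum over one-element sets $S$ is an $m$-approximation.

\paragraph{Our contributions}
\begin{itemize}
\item We round arbitrary systems of linear inequalities within a logarithmic factor of the hereditary optimum, and we characterize this optimum by volumes up to a logarithmic factor;
\item For a fixed number of groups, we show that a single fractional gift captures the advantage of one-sided constraints, up to polylogarithmic multiplicative and additive losses;
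\item We prove an essentially tight inapproximability bound for one-sided hereditary discrepancy.
\end{itemize}

\subsection{Discrepancy}
For $A\in\R^{n\times m}$, recall that $\disc(A)=\min_{\chi\in\{-1,1\}^m}\|A\chi\|_\infty$ and $\herdisc(A)=\max_S\disc(A|_S)$, where $A|_S$ consists of the columns in $S$. Three results describe $\herdisc$ for all matrices. \citet{Ban10} efficiently finds a coloring of discrepancy $O(\log(mn))\cdot\herdisc(A)$. \citet{DNTT18} show that a volume lower bound is tight within a logarithmic factor, constructively and in every norm. \citet{MNT20} show that $\herdisc(A)$ is within polylogarithmic factors of the factorization norm $\gamma_2(A)$. All three concern centrally symmetric constraints, and we prove a one-sided counterpart of each.

\begin{definition}[One-sided discrepancy]
Let $\disc_>(A)$ be the smallest $c\ge0$ such that $A\chi\ge-c\one$ for some $\chi\in\{-1,1\}^m$. Put $\herdisc_>(A)=\max_S\disc_>(A|_S)$.
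\end{definition}

Appending the rows of $-A$ recovers the two-sided notions. In general, the two can be far apart: every nonnegative matrix has $\herdisc_>(A)=0$. A \emph{rounding} of $x\in[0,1]^m$ is a vector $v\in\{0,1\}^m$ that agrees with $x$ on the integral coordinates of $x$.

\begin{theorem}\label{thm:round}
Let $A\in\mathbb{Q}^{n\times m}$ have rank $r\ge1$, and let $b\in\mathbb{Q}^n$ be nonnegative. Suppose that for every $S\subseteq[m]$ there is $\chi\in\{-1,1\}^S$ with $A|_S\,\chi\ge-b$. Then, given $A$, $b$ and $x\in[0,1]^m$, one can find in expected polynomial time a rounding $v$ of $x$ with
$$Av\ge Ax-O(\log 2r)\cdot b.$$
Given only $A$ and $x$, one can find in polynomial time, with high probability, a rounding with $Av\ge Ax-O(\log 2r)\cdot\herdisc_>(A)\cdot\one$.
\end{theorem}

Coordinates of $b$ may vanish, and the corresponding inequalities are then preserved exactly. The theorem also handles any number of groups with a logarithmic loss in $k$, if the task is to round arbitrary fractional allocations. In a rounding of a fractional allocation, each good goes to a group that held a positive share of it.

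\begin{corollary}\label{cor:assign}
Suppose that every fractional allocation with entries in $\{0,\frac12,1\}$ has a rounding in which no agent loses more than $c\ge0$. Then any fractional allocation with entries written in binary can be rounded in polynomial time so that, with high probability, no agent loses more than $O(c\log k\log n)$.
\end{corollary}

For proportionality this benchmark is too weak, because two groups that split a good in halves cannot receive any of it from a third group. To use such transfers, we turn gifting into an optimization problem. Call a factorization $A=LR$ \emph{normalized} if all columns of $R$ have Euclidean norm at most $1$. Given normalized factorizations $A^i=L^iR^i$, write $L_a$ for the row of $L^{i(a)}$ that belongs to agent $a$. Two-sided methods round any fractional allocation with error at most $\kappa\|L_a\|_2$ for agent $a$, where $\kappa=C_0\sqrt{\ln 2n}$ and $C_0\ge1$ is the absolute constant of Lemma~\ref{lem:twosided}. A gift should cover this error.

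\begin{definition}[Gifting program]
Let
$$\gift(\cA)=\inf\;\max_a\bigl(\kappa\|L_a\|_2-s_a(x)\bigr),$$
where the infimum is over fractional allocations $x$ of all the goods and normalized factorizations $A^i=L^iR^i$, $i\in[k]$.
\end{definition}

Fixing $x_i=\one/k$, which means no gifts, gives the two-sided bound $\kappa\max_i\gamma_2(A^i)$. We compare the program with a benchmark that is even smaller than $\herdisc^k_>$, namely
$$\avg^k_>(\cA)=\max_p\;\max_{S\subseteq[m]}\;\min_v\;\sum_ap_a\,s_a(v)^-,$$
where $p$ is a probability distribution on the agents and $v$ is an allocation of $S$.

\begin{theorem}\label{thm:gift}
For every instance with values in $[-1,1]$,
$$\disc^k_>(\cA)\le\max(\gift(\cA),0)\le O(k^4\log^5N)\cdot\bigl(\avg^k_>(\cA)+1\bigr).$$
An allocation with all shortfalls at most $\max(\gift(\cA),0)+O(1)$ can be found in expected polynomial time.
\end{theorem}

This implies the second part of Theorem~\ref{thm:main}. Applying it to all subsets of the goods, we get
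$$\avg^k_>(\cA)\le\herdisc^k_>(\cA)\le\max_S\gift(\cA|_S)\le O(k^4\log^5N)\cdot\bigl(\avg^k_>(\cA)+1\bigr).$$
For fixed $k$, no method therefore has a much better hereditary guarantee than one gift followed by two-sided rounding. Moreover, if a large shortfall is unavoidable, then on some subset of the goods it is unavoidable on average, for one fixed weighting of the agents. There is no conflict with Theorem~\ref{thm:hard}: deleting goods removes possible gifts, so the value of the program is not monotone in $S$.

\paragraph{Our techniques.}
Theorem~\ref{thm:round} rests on a partial coloring lemma for convex sets that may have the origin on their boundary. Following \citet{ES18}, we maximize a random linear function. The hereditary assumption gives each coordinate section a large volume, and hence a large Gaussian width, a quantity that does not depend on the position of the origin. If few coordinates of the optimum were integral, then a small step towards a point of one of these sections would improve it.

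Theorem~\ref{thm:gift} is proved by duality. For a weighting of the agents, the dual program compares a factorization cost with the gain from trade, that is, the largest weighted surplus. The identity $|s|=s+2s^-$ bounds the two-sided error of a good allocation by this gain plus twice the average shortfall. A volume argument transfers the bound to the factorization cost, but loses logarithmic factors. This loss matters, since the gain has to cover the cost with coefficient $1$. We recover it by sampling: keeping a $1/M$ fraction of the goods divides the gain by $M$, but divides the cost by only about $\sqrt M$.

For Theorem~\ref{thm:hard}, we place a small hard instance at each vertex of a graph and let a gift to a vertex also satisfy its neighbors. The number of gifts needed on the worst subset is then governed by the independence number.

\paragraph{Organization.}
Section~\ref{sec:asym} states the geometric result behind Theorem~\ref{thm:round}. Section~\ref{sec:round} proves both, together with Corollary~\ref{cor:assign} and the first part of Theorem~\ref{thm:main}. Theorem~\ref{thm:gift} is proved in Section~\ref{sec:gift}, and Theorem~\ref{thm:hard} in Section~\ref{sec:hard}.

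\subsection{Discrepancy in Asymmetric Convex Sets}\label{sec:asym}
We identify $\R^S$ with a coordinate subspace of $\R^m$. For $K\subseteq\R^m$, put $K_S=K\cap[-1,1]^S$, and let $\vol K_S$ be its $|S|$-dimensional volume. The next theorem removes the symmetry assumption from the volume characterization of \citet{DNTT18}, with volumes measured inside the cube.

\begin{theorem}\label{thm:vol}
There is an absolute constant $C$ such that the following holds for every closed convex set $K\subseteq\R^m$ containing the origin.
\begin{enumerate}
\item If $K$ meets $\{-1,1\}^S$ for every $S$, then $\vol K_S\ge1$ for every nonempty $S$.
\item If $\vol K_S\ge1$ for every nonempty $S$, then every $x\in[0,1]^m$ with $s\ge1$ fractional coordinates has a rounding $v$ with $v-x\in C\log(2s)\cdot K$. In particular, $2C\log(2m)\cdot K$ meets $\{-1,1\}^S$ for every $S$.
\end{enumerate}
\end{theorem}

Asymmetric sets were treated before under an assumption on their Gaussian measure. It has to be at least $1/2$ in \citet{Ban98} and \citet{DGLN19}, and at least $e^{-\varepsilon m}$ for a small $\varepsilon$ in \citet{ES18}. The sets that arise here need not have such a measure after any dilation. For example, the positive orthant meets every $\{-1,1\}^S$ and has measure $2^{-m}$.

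\subsection{Related work}
\paragraph{Group fair division.}
The link between fairness for groups and discrepancy is due to \citet{MS22}. The lower bounds were strengthened by \citet{CLS25} and \citet{MM26}, and for envy-freeness by \citet{Dup26}. These papers, like \citet{SSCK26}, bound the worst case in terms of the group sizes. The two-stage scheme of gifting and then rounding is taken from \citet{SSCK26}.

\paragraph{Discrepancy.}
Hereditary discrepancy was connected to rounding by \citet{LSV86}, and volume lower bounds appear in \citet{Ban93}. Partial colorings in symmetric convex sets were made constructive by \citet{Rot17} and \citet{ES18}. Signed domination is an earlier example of a one-sided problem studied by discrepancy methods \citep{FM99,Mat00}. The recent proof of the Koml\'os conjecture \citep{GFL26} gives a two-sided bound in terms of column norms. See \citet{BN26} for an account of the two-sided theory.

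\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$ and $\one_S$ for the indicator vector of $S$. Inequalities between vectors hold coordinatewise. Rows of a matrix $B$ are denoted $B_a$ and are treated as column vectors. We put $\ell=\ln 2N$.

The \emph{Gaussian width} of a bounded set $Y\subset\R^s$ is $w(Y)=\E\sup_{y\in Y}\langle g,y\rangle$, where $g$ is a standard Gaussian vector. Urysohn's inequality states that Euclidean balls have the smallest width among convex bodies of a given volume \citep[see][]{AGM15}. The unit ball has volume at most $(2\pi e/s)^{s/2}$ and width at least $\sqrt{2s/\pi}$. Hence, for compact $Y$,
\begin{equation}\label{eq:urysohn}
w(Y)\ge\frac s6\,(\vol\conv Y)^{1/s}.
\end{equation}

\section{Proofs of Theorems~\ref{thm:round} and~\ref{thm:vol}}\label{sec:round}

The first lemma is a volume form of the digit-by-digit rounding of \citet{LSV86}; see \citet{Doe04} for a version with many colors. We state it for all $k$, as it is needed again in Section~\ref{sec:gift}.

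\begin{lemma}\label{lem:cover}
Let $T$ be a finite nonempty set. For each $S\subseteq T$, let $y(S)=v(S)-\one_S/k$ with $v(S)\in\{0,1\}^S$. Then $Y=\conv\{y(S):S\subseteq T\}$ has volume at least $k^{-|T|}$.
\end{lemma}
\begin{proof}
Every vector in $\{0,\ldots,k-1\}^T$ is a sum of $k-1$ indicator vectors. So every point of $k^{-1}\Z^T$ is congruent modulo $\Z^T$ to a sum of $k-1$ vectors $y(S)$. That is, $k^{-1}\Z^T\subseteq(k-1)Y+\Z^T$. Iterating, and using $0=y(\varnothing)\in Y$, we get for all $l\ge1$
$$k^{-l}\Z^T\subseteq(k-1)(1+k^{-1}+\cdots+k^{-(l-1)})Y+\Z^T\subseteq kY+\Z^T.$$
The set $kY+\Z^T$ is closed and dense, so it equals $\R^T$. Hence $\vol(kY)\ge1$.
\end{proof}

Next is the partial coloring lemma. The random objective and the union bound over sets of coordinates come from \citet{ES18}; the last step of the proof makes symmetry unnecessary.

\begin{lemma}\label{lem:partial}
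Let $\varepsilon=10^{-4}$, and let $s_0$ be a large absolute constant. Let $K\ni0$ be closed and convex, with $\vol K_T\ge1$ for all nonempty $T$. Suppose that the set $S$ of fractional coordinates of $x\in[0,1]^m$ has size $s\ge s_0$, and let $g$ be a standard Gaussian vector in $\R^S$. With probability at least $1/2$, every optimal solution of
\begin{equation}\label{eq:lp}
\max\bigl\{\langle g,y\rangle:\ y\in\R^S\cap60K,\ \ x+y\in[0,1]^m\bigr\}
\end{equation}
has $x_j+y_j\in\{0,1\}$ for more than $\varepsilon s$ indices $j\in S$.
\end{lemma}
\begin{proof}
For $T\subseteq S$ with $|T|\ge(1-\varepsilon)s$, put $\varphi_T(g)=\max_{u\in K_T}\langle g,u\rangle$. By \eqref{eq:urysohn}, $\E\varphi_T\ge|T|/6\ge s/7$. The function $\varphi_T$ is $\sqrt s$-Lipschitz, so Gaussian concentration gives $\Pr[\varphi_T<s/14]\le e^{-s/392}$. There are at most $(e/\varepsilon)^{\varepsilon s}\le e^{s/900}$ such sets $T$. Also, $\Pr[\|g\|_1>4s]\le1/4$ by Markov's inequality. For large $s_0$, with probability at least $1/2$ we therefore have
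\begin{equation}\label{eq:good}
\|g\|_1\le4s\qquad\text{and}\qquad\varphi_T(g)\ge s/14\ \text{ for all such }T.
\end{equation}

Assume \eqref{eq:good}. The feasible set of \eqref{eq:lp} is compact and contains $0$. Let $y$ be optimal, put $T=\{j\in S:0<x_j+y_j<1\}$, and suppose that $|T|\ge(1-\varepsilon)s$. Take $u\in K_T$ with $\langle g,u\rangle\ge s/14$, and for a small $\delta>0$ consider
$$y'=(1-\delta)y+\delta\cdot60u.$$
By convexity, $y'\in\R^S\cap60K$. For $j\notin T$ we have $u_j=0$, so $x_j+y'_j$ lies between $x_j$ and $x_j+y_j$. For $j\in T$, it stays in $(0,1)$ when $\delta$ is small. Thus $y'$ is feasible. But $\|y\|_\infty\le1$, and so
$$\langle g,y'-y\rangle=\delta\bigl(60\langle g,u\rangle-\langle g,y\rangle\bigr)\ge\delta\Bigl(\frac{60}{14}-4\Bigr)s>0.$$
This contradicts the optimality of $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
For the first part, choose $\chi(S)\in K\cap\{-1,1\}^S$ for each $S$. Lemma~\ref{lem:cover} applies with $k=2$ and $y(S)=\chi(S)/2$. Since $K_T\supseteq2Y$, we get $\vol K_T\ge1$.

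For the second part, replace $x$ by $x+y$, with $y$ from Lemma~\ref{lem:partial}, as long as at least $s_0$ coordinates are fractional. This takes $O(\log 2s)$ steps, each by a vector of $60K$. For each remaining fractional coordinate $j$, the interval $K_{\{j\}}$ contains $0$ and has length at least $1$. So it contains $\one_{\{j\}}/2$ or $-\one_{\{j\}}/2$, and coordinate $j$ can be rounded by a step in $2K$. By convexity, the sum of all steps lies in $C\log(2s)\cdot K$. For the last assertion, take $x=\one_S/2$ and $\chi=2(v-x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
While $x$ has more than $r$ fractional coordinates, move it along a nonzero vector of $\ker A$ supported on them until one more coordinate becomes integral. This does not change $Ax$. By the first part of Theorem~\ref{thm:vol}, the polyhedron $K=\{y:Ay\ge-b\}$ satisfies the assumption of the second part. The procedure above then gives $A(v-x)\ge-C\log(2r)\,b$.

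Each step solves the linear program \eqref{eq:lp}, and we redraw $g$ until the step makes the promised progress. The final inequality in the proof of Lemma~\ref{lem:partial} survives if each coordinate of $g$ is changed by $10^{-3}$, so a rational approximation of $g$ suffices. We use vertex solutions. Their denominators arise from those of $x$ and $b$ and from subdeterminants of $A$, so each step adds only polynomially many bits.

Finally, let $h_1$ be the largest one-sided discrepancy of a single column. Coloring each column optimally shows that $h_1\le\herdisc_>(A)\le mh_1$. Run the algorithm with $b=2^lh_1\one$ for $l=0,\ldots,\lceil\log_2m\rceil$, with a polynomial limit on the number of draws, and return the best rounding found.
\end{proof}

For two groups, let $A$ consist of the rows of $A^1$ and of $-A^2$. If the first group receives $v$, then $A(v-\one/2)$ is the vector of surpluses, and $\herdisc_>(A)=2\,\herdisc^2_>(\cA)$. So Theorem~\ref{thm:round} with $x=\one/2$ gives the first part of Theorem~\ref{thm:main}.

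\begin{proof}[Proof of Corollary~\ref{cor:assign}]
Suppose that all shares are multiples of $2^{-l}$, where $l\ge1$. For each good, the number of groups whose share is an odd multiple is even and at most $\min(k,2^l)$. Split these groups into pairs. We process the pairs in at most $\min(k,2^l)$ stages, taking at most one pair of each good per stage.

In a stage, form a matrix $B$ with a column for each chosen pair $(i,i')$ of a good $j$. Its entry in row $a$ is $A_{aj}$ if $i(a)=i$, is $-A_{aj}$ if $i(a)=i'$, and is $0$ otherwise. The assumption gives $\herdisc_>(B)\le2c$. By Theorem~\ref{thm:round}, we find signs $\chi$ with $B\chi\ge-O(c\log n)\one$. Within each pair, transfer a share $2^{-l}$ in the direction given by its sign. After all stages, the shares are multiples of $2^{-l+1}$, and no zero share has changed. Repeating this down to $l=1$, each agent loses at most $\sum_{l\ge1}2^{-l}\min(k,2^l)\cdot O(c\log n)=O(c\log k\log n)$.
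\end{proof}

\section{Proof of Theorem~\ref{thm:gift}}\label{sec:gift}

We begin with the rounding step, which is a standard consequence of the following theorem.

\begin{theorem}[\citealp{BDGL19}]\label{thm:gs}
There is a randomized polynomial-time algorithm that, given vectors $u_j$ of Euclidean norm at most $1$, outputs signs $\chi_j$ such that $\E\exp\langle z,\sum_j\chi_ju_j\rangle\le\exp(C\|z\|_2^2)$ for all $z$, where $C$ is an absolute constant.
\end{theorem}

\begin{lemma}\label{lem:twosided}
There is an absolute constant $C_0$ such that the following holds with $\kappa=C_0\sqrt{\ln2n}$. For any normalized factorizations $A^i=L^iR^i$ and any fractional allocation $x$, there is an allocation $v$ with $|s_a(v)-s_a(x)|\le\kappa\|L_a\|_2$ for all $a$. With an extra additive error of $1$, it can be found in expected polynomial time.
\end{lemma}
\begin{proof}
Suppose that all shares are multiples of $2^{-l}$, and form pairs as in the proof of Corollary~\ref{cor:assign}. To a pair $(i,i')$ of a good $j$, assign a vector with $k$ blocks. Block $i$ is column $j$ of $R^i$, block $i'$ is minus column $j$ of $R^{i'}$, and the other blocks are zero. Its norm is at most $\sqrt2$. Sign all these vectors at once by Theorem~\ref{thm:gs}, and make the corresponding transfers of size $2^{-l}$.

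The surplus of agent $a$ changes by $2^{-l}$ times the inner product of $L_a$ with block $i(a)$ of the signed sum. With probability at least $1/2$, this is $O(2^{-l}\sqrt{\ln2n})\|L_a\|_2$ in absolute value for all $a$; otherwise we resample. Summing over $l$ proves the bound for dyadic $x$. For general $x$, existence follows by taking limits, and the algorithm starts from a close dyadic approximation.
\end{proof}

This proves the first inequality of Theorem~\ref{thm:gift}. We now pass to the dual of the gifting program. For a matrix $B$, let
$$\nu(B)=\inf\Bigl\{\sum_a\|L_a\|_2:\ B=LR\text{ is a normalized factorization}\Bigr\}.$$
For a distribution $p$ on the agents, let $B^i$ be the matrix with rows $p_aA_a$, where $i(a)=i$, and let $P_{ij}$ be the sum of its column $j$. Define the \emph{gain from trade} on a set $S$ by
$$G_p(S)=\sum_{j\in S}\Bigl(\max_iP_{ij}-\frac1k\sum_iP_{ij}\Bigr).$$
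Every summand is nonnegative, and $G_p(S)$ is the maximum of $\sum_ap_as_a(x)$ over fractional allocations $x$ of $S$.

\begin{lemma}\label{lem:dual}
The gifting program can be solved within an additive error of $1$ in polynomial time, and
$$\gift(\cA)=\sup_p\Bigl(\kappa\sum_{i=1}^k\nu(B^i)-G_p([m])\Bigr).$$
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the set of positive definite $m\times m$ matrices with diagonal entries at most $1$. For $X\in\mathcal X$, put $|u|_X=\sqrt{u^\top X^{-1}u}$. Each $X\in\mathcal X$ gives a normalized factorization of any matrix $B$, with $R=X^{1/2}$ and $\|L_a\|_2=|B_a|_X$. Conversely, let $B=LR$ be normalized and put $X=(1-\delta)R^\top R+\delta I$ with $0<\delta<1$. Then $X\in\mathcal X$ and $\langle B_a,z\rangle^2\le\|L_a\|_2^2\,z^\top Xz/(1-\delta)$ for all $z$. This means that $|B_a|_X\le\|L_a\|_2/\sqrt{1-\delta}$. Hence
\begin{equation}\label{eq:X}
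\nu(B)=\inf_{X\in\mathcal X}\sum_a|B_a|_X,\qquad
\gift(\cA)=\inf_{x,\;X^1,\ldots,X^k\in\mathcal X}\ \max_p\sum_ap_a\bigl(\kappa|A_a|_{X^{i(a)}}-s_a(x)\bigr).
\end{equation}

For $u\ne0$, the function $|u|_X^{-2}=\min\{z^\top Xz:\langle u,z\rangle=1\}$ is positive and concave in $X$. Therefore $|u|_X$ is convex in $X$. The last sum in \eqref{eq:X} is thus convex in $(x,X^1,\ldots,X^k)$ and linear in $p$, which ranges over a compact simplex. The minimax theorem \citep{Sio58} gives the stated formula.

The choice $X^i=I$, $x_i=\one/k$ shows that $\gift(\cA)\le\kappa\sqrt m$. As $|s_a(x)|\le m$, all norms $\|L_a\|_2$ in a near-optimal solution are polynomially bounded. So we may impose $X^i\succeq\delta I$ for an inverse-polynomial $\delta$, at a cost of at most $1/2$. On this bounded convex domain, the objective has a polynomial Lipschitz constant, and the ellipsoid method applies.
\end{proof}

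Lemmas~\ref{lem:twosided} and~\ref{lem:dual} give the algorithm claimed in Theorem~\ref{thm:gift}. For the second inequality, we need two properties of $\nu$.

\begin{lemma}\label{lem:nu}
There is an absolute constant $C_1\ge1$ such that the following holds. Let $B$ be a matrix with at most $N$ rows and columns in total. For each set $S$ of columns, let $y(S)=v(S)-\one_S/k$ with $v(S)\in\{0,1\}^S$. Then
$$\nu(B)\le C_1k\ell^2\max_S\|By(S)\|_1.$$
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $M>1$, and let $S$ contain each column of a matrix $B$ independently with probability $1/M$. Then
$$\nu(B)\le4\sqrt M\,\Bigl(\E\,\nu(B|_S)+\sum_a\|B_a\|_\infty\Bigr).$$
\end{lemma}

We prove these lemmas in Sections~\ref{sec:nu} and~\ref{sec:sample}, after showing how they combine.

\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:gift}]
Put $H=\avg^k_>(\cA)$ and fix $p$. For every $S$, choose an allocation $v(S)$ of $S$ with $\sum_ap_as_a(v(S))^-\le H$, and put $y_i(S)=v_i(S)-\one_S/k$. Since $|s|=s+2s^-$,
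$$\|B^iy_i(S)\|_1\le\sum_ap_a|s_a(v(S))|\le G_p(S)+2H.$$
The function $G_p$ is monotone. So Lemma~\ref{lem:nu}, applied to $B^i|_S$, gives for all $i$ and $S$
$$\nu(B^i|_S)\le C_1k\ell^2\bigl(G_p(S)+2H\bigr).$$

Now let $S$ be random as in Lemma~\ref{lem:sample}. By additivity, $\E\,G_p(S)=G_p([m])/M$. As the values lie in $[-1,1]$, we also have $\sum_a\|p_aA_a\|_\infty\le1$. Summing over the groups,
$$\kappa\sum_{i=1}^k\nu(B^i)\le4\kappa\sqrt M\Bigl(C_1k^2\ell^2\Bigl(\frac{G_p([m])}M+2H\Bigr)+1\Bigr).$$
Choose $\sqrt M=4\kappa C_1k^2\ell^2$. The right-hand side is then at most $G_p([m])+2MH+M$. By Lemma~\ref{lem:dual}, $\gift(\cA)\le M(2H+1)$, and $M=O(k^4\ell^5)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nu}}\label{sec:nu}

We extract a set of columns with a large determinant from an optimal factorization, as \citet{MNT20} do for $\gamma_2$. We then estimate a Gaussian width in two ways.

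Let $m$ be the number of columns of $B$. Appending the rows of $\delta I$ does not decrease $\nu(B)$, and it increases $\|By(S)\|_1$ by at most $\delta m$. Letting $\delta\to0$, we may assume that $B$ has full column rank, has at most $N$ rows, and has no zero rows. Then $\sum_a|B_a|_X$ tends to infinity as $X$ approaches a singular matrix. So the first infimum in \eqref{eq:X} is attained at some $X\in\mathcal X$. Put
$$\nu=\nu(B),\qquad R=X^{1/2},\qquad w_a=|B_a|_X,\qquad e_a=R^{-1}B_a/w_a.$$
The $e_a$ are unit vectors, $\sum_aw_a=\nu$, and $\langle B_a,y\rangle=w_a\langle e_a,Ry\rangle$ for all $y$.

\begin{claim}\label{cl:kkt}
There is a nonnegative diagonal matrix $Q$ such that $\Sigma=RQR$ satisfies $\sum_aw_ae_ae_a^\top=\nu\Sigma$ and $\tr\Sigma=\tr Q=1$.
\end{claim}
\begin{proof}
The gradient of the objective at $X$ is $-\frac12\sum_aX^{-1}B_aB_a^\top X^{-1}/w_a$. The only constraints that can be active are the linear ones, $X_{jj}\le1$. By the Karush--Kuhn--Tucker conditions,
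$$\sum_aX^{-1}B_aB_a^\top X^{-1}/w_a=\nu Q,$$
where $Q$ is diagonal and nonnegative, and $Q_{jj}=0$ unless $X_{jj}=1$. Multiplying by $R$ on both sides gives the first identity. Taking traces gives $1=\tr\Sigma=\tr(QX)=\tr Q$.
\end{proof}

Let $\lambda_1\ge\cdots\ge\lambda_m$ be the eigenvalues of $\Sigma$. They sum to $1$, so for some $r$ we have
$$r\lambda_r\ge\frac1{1+\ln m}\ge\frac1{2\ell}.$$
Put $\lambda=\lambda_r$ and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_r)$. Let the columns of $U\in\R^{m\times r}$ be corresponding orthonormal eigenvectors, and put $W=U^\top R$. Then $WQW^\top=\Lambda$. By the Cauchy--Binet formula and $\tr Q=1$,
$$\lambda^r\le\det\Lambda=\sum_{|T|=r}\det(W|_T)^2\prod_{j\in T}Q_{jj}\le\frac1{r!}\max_{|T|=r}\det(W|_T)^2.$$
Fix a maximizing $T$, so that $|\det W|_T|^{1/r}\ge\sqrt{r\lambda/e}$, and let $Y=\{y(S):S\subseteq T\}$. Lemma~\ref{lem:cover} and \eqref{eq:urysohn} give
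\begin{equation}\label{eq:wlow}
w(WY)\ge\frac r{6k}\sqrt{r\lambda/e}.
\end{equation}

For an upper bound on this width, let $g$ be a standard Gaussian vector in $\R^r$ and put $z=\lambda U\Lambda^{-1}g$. Then $\Sigma z=\lambda Ug$. By Claim~\ref{cl:kkt}, for every $y$,
$$\nu\lambda\langle Wy,g\rangle=\nu\langle Ry,\Sigma z\rangle=\sum_a\langle B_a,y\rangle\langle e_a,z\rangle\le\|By\|_1\max_a|\langle e_a,z\rangle|.$$
Each $\langle e_a,z\rangle$ is a centered Gaussian variable of variance at most $1$, so $\E\max_a|\langle e_a,z\rangle|\le\sqrt{2\ell}$. Taking the maximum over $y\in Y$ and then the expectation, we get
$$\nu\lambda\,w(WY)\le\sqrt{2\ell}\,\max_{y\in Y}\|By\|_1.$$
Together with \eqref{eq:wlow}, this yields $\nu\le6k\sqrt{2e\ell}\,(r\lambda)^{-3/2}\max_S\|By(S)\|_1$. Since $r\lambda\ge1/(2\ell)$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{sec:sample}

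We average factorizations of the random submatrices. For each row, we discard the outcomes in which that row is unusually long, and then correct the resulting bias.

Fix $\delta>0$. For each $S$, choose a normalized factorization $B|_S=L(S)R(S)$ with $\sum_a\|L_a(S)\|_2\le\nu(B|_S)+\delta$. By padding with zeros, we may assume that all of them have the same inner dimension. Let $R_j(S)$ be column $j$ of $R(S)$ if $j\in S$, and $0$ otherwise. Put $\omega_a=\E\|L_a(S)\|_2$. Let $I_a$ be the indicator of the event $\|L_a(S)\|_2\le2\omega_a$. By Markov's inequality, $\pi_a=\E I_a\ge1/2$.

Vector-valued functions of $S$ form a finite-dimensional Euclidean space with inner product $\E\langle\cdot,\cdot\rangle$. In this space, define
$$L'_a=\frac{\sqrt M}{\pi_a}\,I_a\,L_a(S),\qquad R'_j=\sqrt M\,R_j(S).$$
Then $\|R'_j\|\le1$ and $\|L'_a\|\le2\omega_a\sqrt{M/\pi_a}\le2\omega_a\sqrt{2M}$. If $\xi_j$ is the indicator of $j\in S$, then
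$$\langle L'_a,R'_j\rangle=B_{aj}\,\frac{M\,\E[I_a\xi_j]}{\pi_a}=B_{aj}(1+\eta_{aj}),\qquad\text{where }\eta_{aj}=\frac{\E[I_a(M\xi_j-1)]}{\pi_a}.$$
The variables $M\xi_j-1$ are orthogonal and have second moment $M-1$. By Bessel's inequality, $\sum_j\eta_{aj}^2\le(M-1)/\pi_a\le2M$. So the matrix $D$ with entries $B_{aj}\eta_{aj}$ has $\|D_a\|_2\le\sqrt{2M}\,\|B_a\|_\infty$. Finally,
$$B=L'R'-D=\sqrt2\begin{bmatrix}L'&-D\end{bmatrix}\cdot\frac1{\sqrt2}\begin{bmatrix}R'\\I\end{bmatrix}$$
is a normalized factorization. Row $a$ of its left factor has norm at most $\sqrt M\,(4\omega_a+2\|B_a\|_\infty)$. It remains to sum over $a$ and let $\delta\to0$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We reduce from the gap version of the independent set problem.

\begin{theorem}[\citealp{Zuc07}]\label{thm:zuck}
For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $h$-vertex graphs with independence number at most $h^\delta$ from those with independence number at least $h^{1-\delta}$.
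\end{theorem}

We also use two classical bounds. A matrix with $b$ rows, at most $b$ columns and entries in $[-1,1]$ has discrepancy at most $6\sqrt b$ \citep{Spe85}. A real matrix whose columns have $\ell_1$-norm at most $\Delta$ has discrepancy at most $2\Delta$ \citep{BF81}.

Let $(V,E)$ be a simple graph with $h$ vertices and independence number $\alpha$. Fix an integer $d\ge1$ and a power of two $b\ge1$. For $x,y\in V^d$, let $e(x,y)$ be the number of $c\in[d]$ with $x_cy_c\in E$. Call $x$ and $y$ \emph{neighbors} if $e(x,y)>0$. A set of pairwise non-neighbors projects to an independent set in each coordinate, so it has at most $\alpha^d$ elements. \citet{CLN13} used this graph product in a similar way for induced matchings.

Let $F\in\{-1,1\}^{b\times b}$ be a Hadamard matrix whose first row is $\one$. The instance $\cA$ is defined as follows.
\begin{itemize}
\item The goods are the pairs $(y,j)\in V^d\times[b]$. Those with a given $y$ form the \emph{block} of $y$. For $c\in[d]$ and $u\in V$, those with $y_c=u$ form the \emph{class} $(c,u)$.
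\item The first group has an agent $(x,\rho,\sigma)$ for all $x\in V^d$, $\rho\in[b]$ and $\sigma\in\{-1,1\}$. She values the good $(y,j)$ at $(2+\sigma F_{\rho j})/(3d)$ if $y=x$, and at $e(x,y)/d$ otherwise.
\item The second group is one agent, who values every good at $h^{-d}$.
\end{itemize}
All values lie in $[0,1]$, and $N=3bh^d+1$.

Encode an allocation of a set $S$ by a vector $\chi$ that equals $1$ on the goods of the first group, $-1$ on those of the second, and $0$ outside $S$. Let $\chi^x$ be its restriction to the block of $x$. Let $t_x$ and $T_{c,u}$ be the sums of $\chi$ over the block of $x$ and over the class $(c,u)$. The surplus of the single agent is $-h^{-d}\sum_xt_x/2$. The surplus of agent $(x,\rho,\sigma)$, multiplied by $6d$, is
\begin{equation}\label{eq:surplus}
\bigl(2t_x+\sigma\langle F_\rho,\chi^x\rangle\bigr)+3\sum_{c=1}^d\ \sum_{u:\,x_cu\in E}T_{c,u}.
\end{equation}
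We call the expression in parentheses her \emph{own term}.

\begin{claim}\label{cl:low}
$\herdisc^2_>(\cA)\ge\dfrac{\sqrt b}{12d}\cdot\dfrac{\alpha^d}{h^d}$.
\end{claim}
\begin{proof}
Let $J$ be a maximum independent set, and consider any allocation of $S=J^d\times[b]$. For $x\in J^d$, the double sum in \eqref{eq:surplus} vanishes. Since $\|F\chi^x\|_2^2=b^2$, there are $\rho$ and $\sigma$ with $\sigma\langle F_\rho,\chi^x\rangle\le-\sqrt b$. If $t_x\le\sqrt b/4$ for some $x\in J^d$, then this agent has shortfall at least $\sqrt b/(12d)$. Otherwise, the single agent has shortfall at least $\sqrt b\,\alpha^d/(8h^d)$.
\end{proof}

\begin{claim}\label{cl:up}
$\herdisc^2_>(\cA)\le21d^2\sqrt b\cdot\dfrac{\alpha^d+h}{h^d}$.
\end{claim}
\begin{proof}
Fix $S$. Let $b_x$ be the number of its goods in the block of $x$, and put $D=\lceil6\sqrt b\rceil\le7\sqrt b$. By Spencer's bound, we can color each block so that $\|F\chi^x\|_\infty\le\min(D,b_x)$. In particular, $|t_x|\le\min(D,b_x)$, and every own term at $x$ is at least $-3\min(D,b_x)$. These bounds are preserved if a whole block is negated. Each block lies in $d$ classes. So, by the Beck--Fiala bound, we can negate some blocks to get $|T_{c,u}|\le2dD$ for all classes. At this point, $\sum_xt_x=\sum_uT_{1,u}\le2dDh$.

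From now on we only make gifts, that is, change entries of $\chi$ from $-1$ to $1$. A gift decreases no own term and no class sum. Order $V^d$ by nondecreasing $b_x$, and call $x$ a \emph{peak} if it comes after all its neighbors. No two peaks are neighbors, so there are at most $\alpha^d$ of them. We make $2dD$ gifts in each class and then $2D$ gifts in the block of each peak, stopping early whenever the class or block has no entry $-1$ left.

Afterwards, $T_{c,u}$ is at least the minimum of $D$ and the number of goods of $S$ in the class. In particular, all class sums are nonnegative. We check that \eqref{eq:surplus} is nonnegative for every agent. If $x$ is a peak, then each gift in its block raised the own term by at least $2$. So either the own term is at least $-3D+4D$, or the block has no entry $-1$; in both cases it is nonnegative. If $x$ is not a peak, then it has a neighbor $y$ with $b_y\ge b_x$. Take $c$ with $x_cy_c\in E$. Then $3T_{c,y_c}\ge3\min(D,b_x)$, which covers the own term.

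Thus the first group has no shortfall. Each gift adds $2$ to $\sum_xt_x$, so
$$\sum_xt_x\le2dDh+4d^2Dh+4D\alpha^d\le6d^2D(\alpha^d+h).$$
The shortfall of the single agent is therefore at most $3d^2D(\alpha^d+h)/h^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\varepsilon<1/3$ and that $h$ is large. Put $\delta=\varepsilon/3$ and $d=\lceil1/\delta\rceil$, so that $h\le h^{\delta d}$. In the two cases of Theorem~\ref{thm:zuck}, Claims~\ref{cl:up} and~\ref{cl:low} give, respectively,
$$\herdisc^2_>(\cA)\le42d^2\sqrt b\;h^{-(1-\delta)d}\qquad\text{and}\qquad\herdisc^2_>(\cA)\ge\frac{\sqrt b}{12d}\,h^{-\delta d}.$$
The ratio of the two bounds is $h^{(1-2\delta)d}/(504d^3)$. For $b=1$ we have $N=3h^d+1$, and the ratio exceeds $N^{1-\varepsilon}$. This proves the first part.

For the second part, let $b$ be the largest power of two for which the first bound is at most $1$. That bound is then at least $1/\sqrt2$, so the second bound is at least $h^{(1-2\delta)d}/(720d^3)$. Since $b\le h^{2d}$, we have $N\le4h^{3d}$, and the second bound exceeds $N^{1/3-\varepsilon}$. In both parts, the instance has size polynomial in $h$.
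\end{proof}

\end{document}
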